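# Complete Causal Effect Identification in Acyclic Directed Mixed Graphs with Additive Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study acyclic graphs with directed, undirected and bidirected edges, read as structural equations with continuous mechanisms and additive normal errors. We give a necessary and sufficient graphical criterion, checkable in cubic time, for identifying the effect of any set of variables on any other, together with a formula for the effect. The criterion has two hypotheses: no node meets both an undirected and a bidirected edge, and the observed distribution satisfies a generic condition that we call regularity. We prove that dropping either hypothesis makes identifiability complete for the universal theory of the reals. For graphs without bidirected edges, we also show, with neither regularity nor normality, that all effects are identifiable exactly when no two nodes share two edges.

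## 1. Introduction

Directed acyclic graphs describe causal systems with independent errors. Two extensions allow for dependence. The original acyclic directed mixed graphs (oADMGs) add bidirected edges, whose absence means that two errors are marginally independent (Richardson, 2003). The alternative ones (aADMGs) add undirected edges, whose absence means that two errors are independent given all the others (Peña, 2016). Peña and Bendtsen (2016) allowed both kinds of edge at once, called the result ADMGs, and interpreted them as structural equations with additive normal errors.

For oADMGs with unrestricted equations, it is known exactly which effects are identifiable (Huang and Valtorta, 2006; Shpitser and Pearl, 2006). Less is known when there are undirected edges. The main theorem of Peña and Bendtsen (2016, Section 5.2) concerns the effect of one variable on all the remaining ones in an aADMG, possibly given an ancestral set. It declares this effect identifiable exactly when no undirected path outside that set joins the variable to one of its children. They left open the extension to arbitrary effects and to ADMGs. Peña (2017) gave a sound algorithm for arbitrary effects in aADMGs, with a completeness result again limited to the effect of one variable on the rest.

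Completeness also depends on the class of models. In the counterexamples of Peña and Bendtsen, the errors are deterministic functions of each other. Their condition is no longer necessary once the errors have a positive density, as Theorem 8 will show. Nonlinearity helps further. Consider the system
$$V_1=U_1,\qquad V_2=V_1^2+U_2,\qquad V_3=f(V_2)+U_3,$$
with arbitrarily correlated, centered normal errors. Its aADMG is $1\to2\to3$ together with all three undirected edges. For some constants $a,b$,
$$E[V_3\mid v_1,v_2]=f(v_2)+av_1+b(v_2-v_1^2).$$
The coefficient of $v_1^2$ reveals $b$, and hence $f$, although node 2 is a neighbor of its child. If we add the edge $1\to3$, then the mechanism of $V_3$ can absorb the term $b(v_2-v_1^2)$, and identification is lost.

We show that this distinction leads to a complete criterion. Call a child of $x$ an *heir* of $x$ if it is also a child of every parent of $x$. For aADMGs, our main result (Theorem 6) reads as follows.

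> For regular distributions, the effect of $X$ on $Y$ is identifiable if and only if no undirected path starts at some $x\in X$, continues through heirs of $x$ only, and ends at an heir of $x$ that is an ancestor of $Y$ in the graph with $X$ removed.

Regularity, like positivity, is a property of the observed distribution. It holds for generic mechanisms but excludes linear ones. The theorem also covers every ADMG in which no node meets both an undirected and a bidirected edge.

We then settle what happens outside these hypotheses. Without regularity, identifiability is $\forall\mathbb R$-complete, already for the effect of one variable on the rest in an aADMG (Theorem 11). With regularity but in arbitrary ADMGs, there is an exact algebraic criterion (Theorem 5), and deciding it is again $\forall\mathbb R$-complete (Theorem 12). So no polynomial-time criterion can dispense with either hypothesis unless $\mathrm P=\mathrm{NP}$.

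Several ingredients come from earlier work. The computation above is a control function argument (Newey et al., 1999). Li et al. (2024) identify nonlinear models with correlated normal errors under a growth condition, which we do not impose. Inclusion between families of nodes governs the linear symmetries of Gaussian Bayesian networks (Zwiernik and Draisma, 2015). Our splitting into components follows the idea of Tian and Pearl (2002). Drton et al. (2011) characterize the linear oADMG models with identifiable parameters, working one node at a time as we do in Section 5. Dörfler et al. (2024) prove $\forall\mathbb R$-hardness of identification in linear oADMG models when a covariance matrix is part of the input. Our inputs consist of a graph and a query only.

Sections 2 and 3 set up the graphs and the models. Section 4 contains the identification criteria, and Section 5 the complexity results. Section 6 lists what remains open.

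## 2. Preliminaries

An ADMG $G$ has directed, undirected and bidirected edges, with at most one of each kind between two nodes, and has no loops or directed cycles. We number its nodes $V=\{1,\dots,n\}$ so that parents precede their children. The parents, children and neighbors of $i$ are $Pa(i)$, $Ch(i)$ and $Ne(i)$. Neighbors are joined by an undirected edge, and spouses by a bidirected one. Borrowing a term from Shpitser (2015), we call $G$ *segregated* if no node has both a neighbor and a spouse. All aADMGs and oADMGs are segregated.

Let $Fa(i)=Pa(i)\cup\{i\}$, and write $j\preceq k$ if $Fa(j)\subseteq Fa(k)$. For $j\ne k$, acyclicity makes this equivalent to $Fa(j)\subseteq Pa(k)$, that is, to $k$ being an heir of $j$. Thus $\preceq$ is a partial order compatible with the numbering. Put
$$Up(j)=\{k:j\preceq k\},\qquad Dn(k)=\{j:j\preceq k\},\qquad Dn(S)=\bigcup_{k\in S}Dn(k).$$
A set $S$ is *closed* if $Dn(S)=S$.

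We write $e_i$ for a standard basis vector and $\varphi_\Omega$ for the density of $N(0,\Omega)$. A *path matrix* is a positive definite tridiagonal matrix $\Gamma$ with all $\Gamma_{i,i+1}\neq0$. For such a matrix and $i\le j$, Cramer's rule gives
$$(\Gamma^{-1})_{ij}=(-1)^{i+j}\,\Gamma_{i,i+1}\cdots\Gamma_{j-1,j}\,\frac{\det\Gamma_{<i}\,\det\Gamma_{>j}}{\det\Gamma}=\mu_i\nu_j \tag{1}$$
for suitable nonzero numbers $\mu_i,\nu_j$. Here $\Gamma_{<i}$ and $\Gamma_{>j}$ are the principal submatrices on the indicated indices.

## 3. Causal Interpretation

### 3.1 Models and Residuals

A *model* for $G$ is a system of equations in real random variables,
$$V_i=f_i(V_{Pa(i)})+U_i,\qquad U_i=\epsilon_i+\sum_{j\leftrightarrow i}\sigma_{ij}\lambda_{ij}. \tag{2}$$
The mechanisms $f_i$ are continuous, and the $\sigma_{ij}$ are real numbers. The confounders $\lambda_{ij}=\lambda_{ji}$ are standard normal, and independent of each other and of $\epsilon$. Finally, $\epsilon\sim N(0,K^{-1})$, where $K$ is positive definite and $K_{ij}=0$ for distinct non-neighbors. These are the equations of Peña and Bendtsen (2016, Section 4.1), with nonlinear dependence on the observed parents and linear dependence on the confounders. The matrices $\Omega=\operatorname{Cov}(U)$ that arise in this way are called *admissible*.

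Let $X$ and $Y$ be disjoint. The effect $p(Y\mid\widehat X)$ is the family of laws of $V_Y$ obtained by replacing the equations for $X$ with $V_X=v_X$. It is *identifiable* in a class of models if any two models in the class with the same observed density $p$ have the same effect.

The *residuals* of a model are the functions $r_i(v)=v_i-f_i(v_{Pa(i)})$. The map $v\mapsto r(v)$ is a triangular homeomorphism that preserves Lebesgue measure, so $p(v)=\varphi_\Omega(r(v))$. Let $R_S$ be the linear span of $\{r_i:i\in S\}$. We give $R_V$ the inner product of $L^2(p)$, so that $\langle r_i,r_j\rangle=\Omega_{ij}$. Primes will refer to a second model.

The first lemma is the normal case of the transformation of Rosenblatt (1952).

**Lemma 1.** *The space $R_V$ is spanned by the continuous functions $\xi_i(v)=v_i-E_p[V_i\mid v_1,\dots,v_{i-1}]$. Two models have the same $p$ if and only if*
$$r'=Tr,\qquad \Omega'=T\Omega T^\top \tag{3}$$
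*for a lower triangular matrix $T$ with unit diagonal.*

*Proof.* The vectors $(V_1,\dots,V_{i-1})$ and $(U_1,\dots,U_{i-1})$ determine each other, and the regression of $U_i$ on the latter is linear. Hence $\xi=Lr$ for a unit lower triangular matrix $L$. If two models have the same $p$, then $Lr=L'r'$. This gives $r'=Tr$, and taking covariances under $p$ gives $\Omega'=T\Omega T^\top$. Conversely, (3) implies $\varphi_{\Omega'}(r')=\varphi_\Omega(r)$, because $\det T=1$. ∎

**Lemma 2.** *Let $A$ and $X$ be disjoint, and let all parents of nodes in $A$ lie in $A\cup X$. For any orthonormal basis $h_1,\dots,h_{|A|}$ of $R_A$,*
$$p(v_A\mid\widehat{v}_X)\propto\exp\Big(-\tfrac12\sum_j h_j(v)^2\Big). \tag{4}$$
*Two models related by (3) agree on $p(A\mid\widehat X)$ if and only if $T_{A,V\setminus A}=0$.*

*Proof.* For fixed $v_X$, the map $v_A\mapsto r_A(v)$ is a measure-preserving bijection that sends the post-intervention $V_A$ to $U_A$. So the density is $\varphi_{\Omega_{AA}}(r_A(v))$, which is (4).

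If $T_{A,V\setminus A}=0$, then $R'_A=R_A$, and the effects agree. Conversely, agreement and continuity give $\varphi_{\Omega_{AA}}(u_A)=\varphi_{\Omega'_{AA}}((Tu)_A)$ for all $u\in\mathbb R^V$. Taking $u_A=0$ shows that a normal density is constant on the image of $T_{A,V\setminus A}$. That image is therefore zero. ∎

### 3.2 Regular Distributions

The coordinate $v_i$ can appear only in the residuals of $i$ and its children. We call a model *regular* if it cannot be cancelled among them. That is, for every $i$,
$$\sum_jc_jr_j\text{ does not depend on }v_i\quad\Longrightarrow\quad c_j=0\text{ for all }j\in\{i\}\cup Ch(i).$$
For differentiable mechanisms, this says that the functions $1$ and $\partial f_j/\partial v_i$, $j\in Ch(i)$, are linearly independent.

Equivalently, for each $i$, the members of $R_V$ that do not depend on $v_i$ form a space of dimension $n-1-|Ch(i)|$. By Lemma 1, regularity is thus a property of $G$ and $p$ alone. If $p$ is regular, then so is every model that induces it. The next lemma shows that regular models are plentiful.

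**Lemma 3.** *Let $g_j(v)=\sum_{i\in Pa(j)}v_i^{\,j}$. For any mechanisms $f$, the mechanisms $f+tg$ are regular for all but finitely many $t\in\mathbb R$.*

*Proof.* Fix $i$, and work modulo the functions that do not depend on $v_i$. We need $v_i$ and the $f_j+tg_j$, $j\in Ch(i)$, to be linearly independent. Now $v_i$ and the $g_j\equiv v_i^{\,j}$ are independent, since their exponents are distinct. Choose coordinates on the finite-dimensional span of $v_i$, the $f_j$ and the $g_j$. Some maximal minor of the required vectors is then a polynomial in $t$ whose coefficient of $t^{|Ch(i)|}$ is nonzero. ∎

The same minors show that almost all polynomial mechanisms of any fixed degree at least $n$ are regular. Regularity enters our proofs through the following fact.

**Lemma 4.** *In a regular model, $R_{Dn(k)}$ consists exactly of the members of $R_V$ that depend only on $v_{Fa(k)}$.*

*Proof.* One inclusion is immediate. For the other, let $\sum_jc_jr_j$ depend only on $v_{Fa(k)}$, and let $j\not\preceq k$. Choose $i\in Fa(j)\setminus Fa(k)$. Regularity at $i$ gives $c_j=0$. ∎

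## 4. Causal Effect Identification

Fix disjoint sets $X$ and $Y$. Let $A$ consist of $Y$ and all nodes with a directed path to $Y$ that avoids $X$. Every parent of a node in $A$ lies in $A\cup X$, and hence $Dn(A)\subseteq A\cup X$.

### 4.1 Substitution-Based Causal Effect Identification

We start with an algebraic criterion that is valid for every ADMG and no longer involves the mechanisms. Call a matrix $T$ a *substitution* for $G$ if

- $T_{kk}=1$ for all $k$, and $T_{kj}=0$ unless $j\preceq k$, and
- $T\Omega T^\top$ is admissible for some admissible $\Omega$.

**Theorem 5.** *Let $G$ be an ADMG. Then $p(Y\mid\widehat X)$ is identifiable among regular models if and only if $T_{AX}=0$ for every substitution $T$.*

*Proof.* For sufficiency, take two regular models with the same $p$, and let $T$ be as in (3). Since $r'_k$ depends only on $v_{Fa(k)}$, Lemma 4 shows that $T$ is a substitution. Then $T_{AX}=0$ and $Dn(A)\subseteq A\cup X$ give $T_{A,V\setminus A}=0$. Apply Lemma 2 and marginalize to $Y$.

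For necessity, let $T$ be a substitution with $T_{AX}\ne0$, and let $\Omega$ and $\Omega'=T\Omega T^\top$ be admissible. Given any mechanisms $f$, put
$$f'_k=f_k-\sum_{j\prec k}T_{kj}r_j .$$
This is a function of $v_{Pa(k)}$, and $r'=Tr$. So the models $(f,\Omega)$ and $(f',\Omega')$ have the same $p$.

Choose $v_X$ such that $\delta=-T_{AA}^{-1}T_{AX}v_X$ is nonzero. Take a shortest directed path $k_0\to\dots\to k_l=y$ within $A$ from the support of $\delta$ to $Y$, where $l=0$ is allowed. Then $k_0$ is its only node in that support. Let $f_{k_i}(v)=v_{k_{i-1}}$ for $i\ge1$, and let all other mechanisms be zero. Then $r_X(v)=v_X$ and $v_y=\sum_ir_{k_i}(v)$.

After the intervention, $r_A(V)$ has mean zero in the first model. In the second model, $r'_A(V)=T_{AA}r_A(V)+T_{AX}v_X$ has mean zero, so $r_A(V)$ has mean $\delta$. The two means of $V_y$ are therefore $0$ and $\delta_{k_0}\neq0$.

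Finally, repeat the construction of the second model with $f+tg$ in place of $f$. In each model, the post-intervention $V_y$ is a continuous function of $t$ and the errors. As $t\to0$, its two laws thus converge weakly to different limits, so they differ for all small $t$. By Lemma 3, some such $t$ makes the common observed distribution regular. ∎

### 4.2 Path-Based Causal Effect Identification

We can now prove the main result.

**Theorem 6.** *Let $G$ be a segregated ADMG. Then $p(Y\mid\widehat X)$ is identifiable among regular models if and only if no $x\in X$ and $k\in A$ are joined by*

1. *an undirected path with all its nodes in $Up(x)$, or*
2. *a bidirected path with all its nodes in $Dn(k)$.*

*This can be checked in time $O(n^3)$. When it holds, $R_A$ can be constructed from $p$, and the effect is obtained by integrating (4) over $v_{A\setminus Y}$.*

*Proof.* For sufficiency, call a set $S$ *known* if $R_S$ can be constructed from $G$ and $p$. The $r_i$ are linearly independent, so $R_{S\cup S'}=R_S+R_{S'}$ and $R_{S\cap S'}=R_S\cap R_{S'}$. Hence unions and intersections of known sets are known. By Lemmas 1 and 4, all closed sets are known. We need one more rule.

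*Splitting rule.* Let $D\subseteq D'$ be closed, and let $S,S'$ partition $D'\setminus D$. If $U_S$ and $U_{S'}$ are independent given $U_D$ for every admissible $\Omega$, then $D\cup S$ is known.

To prove the rule, list $D'\setminus D$ in increasing order as $k_1,k_2,\dots$. Each $D_i=D\cup\{k_1,\dots,k_i\}$ is closed. So we can construct the line $\ell_i$ that is the orthogonal complement of $R_{D_{i-1}}$ in $R_{D_i}$. It is spanned by $r_{k_i}$ minus its regression on $r_{D_{i-1}}$. If $k_i\in S$, the conditional independence implies that this regression involves no node of $S'$, and thus $\ell_i\subseteq R_{D\cup S}$. Counting dimensions gives
$$R_{D\cup S}=R_D\oplus\bigoplus_{k_i\in S}\ell_i,$$
which proves the rule.

Let $V_b$ be the set of nodes that have a spouse, and let $V_u=V\setminus V_b$. As $G$ is segregated, $\Omega$ is block diagonal with respect to this partition. Within $V_u$, the off-diagonal entries of $\Omega^{-1}$ vanish for non-neighbors. Within $V_b$, those of $\Omega$ vanish for non-spouses. We apply the rule three times.

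- Taking $D=\emptyset$ and $D'=V$ shows that $V_u$ is known.
- For $x\in V_u$, let $Un(x)$ be the undirected connected component of $x$ in the subgraph induced by $Up(x)$. The matrix $\Omega^{-1}$ vanishes between $Un(x)$ and the rest of $Up(x)$. Taking $D=V\setminus Up(x)$ and $D'=V$ shows that $V\setminus Un(x)$ is known.
- For $k\in V_b$, let $Bi(k)$ be the bidirected connected component of $k$ in the subgraph induced by $Dn(k)$. The matrix $\Omega$ vanishes between $Bi(k)$ and the rest of $Dn(k)$. Taking $D=\emptyset$ and $D'=Dn(k)$ shows that $Bi(k)$ is known.

The criterion says that $Un(x)$ avoids $A$ for $x\in X\cap V_u$, and that $Bi(k)$ avoids $X$ for $k\in A\cap V_b$. Since $Dn(A)\subseteq A\cup X$, it follows that
$$A=\Big(Dn(A)\cap V_u\cap\bigcap_{x\in X\cap V_u}\big(V\setminus Un(x)\big)\Big)\ \cup\bigcup_{k\in A\cap V_b}Bi(k).$$
So $A$ is known, and Lemma 2 gives the effect.

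For necessity, Theorem 5 shows that it suffices to find a substitution with $T_{kx}\neq0$. Let the path be $x=u_0,u_1,\dots,u_m=k$. Errors not mentioned below are independent standard normal variables, and $T$ leaves them unchanged.

In case 1, take independent standard normal variables $\zeta_0,\dots,\zeta_m$. Put $U_x=U'_x=\zeta_0$ and
$$U_{u_i}=\zeta_1+\dots+\zeta_i,\qquad U'_{u_i}=U_{u_i}+U_x\qquad(1\le i\le m).$$
Both $U$ and $U'$ are nonsingular Markov chains along the path, so their covariance matrices are admissible. Since $x\preceq u_i$, the map $U\mapsto U'$ is a substitution, and $T_{kx}=1$.

In case 2, let $Q=\{u_0,\dots,u_{m-1}\}$. Let $U_Q$ have as covariance the path matrix $\Gamma$ with 3 on the diagonal and 1 next to it. Let $U_k$ be standard normal and independent of $U_Q$. Put $U'_Q=U_Q$ and
$$U'_k=U_k+e_{u_{m-1}}^\top\Gamma^{-1}U_Q .$$
Then $\operatorname{Cov}(U_Q,U'_k)=e_{u_{m-1}}$ and $\operatorname{Var}(U'_k)>1$. Both covariance matrices are admissible: use unit loadings on each edge with covariance 1, which leaves a positive variance for every $\epsilon_i$. Since $Q\subseteq Dn(k)$, the map $U\mapsto U'$ is a substitution, and $T_{kx}\ne0$ by (1).

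Finally, computing $\preceq$ and running one graph search from each node takes time $O(n^3)$. ∎

In an aADMG, therefore, the effect of $x$ on all the other variables is identifiable among regular models exactly when no neighbor of $x$ is an heir of $x$.

For an example involving a longer path, take the edges $x\to a$, $x\to y$ and $x-a-y$. Both $a$ and $y$ are heirs of $x$, so $p(y\mid\widehat x)$ is not identifiable. Now add a node $z$ with $z\to x$ and $z\to y$. Then $a$ is no longer an heir of $x$, and the effect is identifiable, even if $z$ is a neighbor of all three nodes.

The theorem also decides conditional effects of the kind considered by Peña and Bendtsen.

**Corollary 7.** *Let $G$ be segregated. Let $W$ be disjoint from $X\cup Y$ and contain no descendant of $X$. Then $p(Y\mid\widehat X,W)$ is identifiable among regular models if and only if the criterion of Theorem 6 holds with $Y\cup W$ in place of $Y$.*

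*Proof.* The intervention does not change $V_W$, so $p(Y,W\mid\widehat X)=p(Y\mid\widehat X,W)\,p(W)$. Given $p$, each of the two effects determines the other. ∎

### 4.3 Causal Effect Identification without Normality

Some graphs need neither regularity nor normality. In this subsection only, $G$ is an aADMG and $U$ may have any positive continuous density $q$ under which each $U_i$ is independent of the remaining errors given $U_{Ne(i)}$. Thus, the change in $\log q$ caused by moving $u_i$ between two given values depends on the other coordinates only through $u_{Ne(i)}$.

**Theorem 8.** *In this class, all effects are identifiable if and only if no two nodes are joined by both a directed and an undirected edge.*

*Proof.* For necessity, let $i\to j$ and $i-j$. Compare the model with zero mechanisms and independent standard normal errors to the one with $f'_j=-v_i$ and $U'_j=U_j+U_i$. They have the same $p$ and different effects of $i$ on $j$.

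For sufficiency, take two models with the same $p$, and put $g=r'-r=f-f'$. Then $q(r(v))=q'(r(v)+g(v))$ for all $v$. We show by downward induction on $i$ that $g$ does not depend on $v_i$. Assume that it does not depend on $v_{i+1},\dots,v_n$.

Fix $v_1,\dots,v_{i-1}$. For $v_i=a$, let $g_a=(g_{i+1},\dots,g_n)$, and define
$$Q_a(u)=\log q(r_1,\dots,r_i,u),\qquad Q'_a(u)=\log q'(r'_1,\dots,r'_i,u).$$
As the later coordinates of $v$ vary, $(r_{i+1},\dots,r_n)$ takes every value $u\in\mathbb R^{n-i}$. Hence $Q_a(u)=Q'_a(u+g_a)$ for all $u$.

Take a second value $b$ of $v_i$, and let $t=g_b-g_a$. This vector is supported on $Ch(i)$, so it vanishes on $Ne(i)$. Therefore $Q_b-Q_a$ and $Q'_b-Q'_a$ are invariant under translation by $t$. So is the function
$$Q'_a(w+t)-Q'_a(w)=(Q_b-Q_a)(w-g_a)-(Q'_b-Q'_a)(w+t).$$
Thus $Q'_a(w+mt)$ is affine in $m\in\mathbb Z$, and $\sum_m\exp Q'_a(w+mt)=\infty$ for every $w$.

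If $t\neq0$, integrating this sum over a slab whose translates by $\mathbb Zt$ tile the space gives $\int\exp Q'_a=\infty$. But this integral is the marginal density of $(V_1,\dots,V_i)$, which is finite almost everywhere. So $t=0$ for almost every $(v_1,\dots,v_{i-1},a)$ and every $b$, and then everywhere by continuity.

It follows that $g$ is constant. Then $f'=f-g$ and $U'$ is distributed as $U+g$, so all effects agree. ∎

For instance, every effect is identifiable in the graph $1\to2\to3\to4$ with $1-4-2$. Yet an undirected path joins node 1 to its child, and no ancestral set omitting node 1 blocks it. Brito and Pearl (2002) proved a related result for linear oADMG models, where the absence of double edges gives identification for almost all parameters.

## 5. Complexity of Causal Effect Identification

We return to normal errors. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. The class $\forall\mathbb R$ consists of their complements, and contains coNP. We use the following standard fact (Schaefer and Štefankovič, 2017; see also Dörfler et al., 2024, Section 2.2). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $t_i+t_j=t_k$ and $t_it_j=t_k$, with $t_0=0$ and $t_1=1$, has a real solution.

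### 5.1 Encoding Equations in a Graph

An instance of the *pairing problem* consists of integers $1\le l<m$, sets $J_1,\dots,J_m\subseteq\{1,2,3\}$, and a set $\Pi$ of pairs $(i,j)$ with $i\le l<j$. It asks for vectors $y_i\in\mathbb R^3$, each vanishing outside $J_i$, such that $y_i\cdot y_j=1$ for all $(i,j)\in\Pi$. We call $y_1,\dots,y_l$ left vectors and the others right vectors. The next proof uses von Staudt's geometric arithmetic, as does Mnëv (1988).

**Lemma 9.** *The pairing problem is $\exists\mathbb R$-hard.*

*Proof.* Introduce left vectors $E_1,E_2$ and a right vector $E_3$, with $E_i$ supported on $\{i\}$. Each will occur in a pair, so each is nonzero. We may multiply all left vectors by an invertible diagonal matrix and all right vectors by its inverse. So we may assume that $E_1=-e_1$, $E_2=e_2$ and $E_3=e_3$.

A left vector paired with $E_3$ has the form $(u,v,1)$, and we read it as the point $(u,v)$. If it is supported on $\{3\}$, it is the origin. We read a right vector $(a,b,c)$ with $(a,b)\neq0$ as the line $au+bv=1-c$. Pairing a point with a line then means incidence. A right vector ranges over

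- all non-vertical lines, if paired with $E_2$;
- all lines of slope 1, if paired with $E_1$ and $E_2$;
- all horizontal lines, if paired with $E_2$ and supported on $\{2,3\}$;
- all vertical lines, if paired with $E_1$ and supported on $\{1,3\}$.

Given a system of equations, place one point $P_i$ for each $t_i$ on a common line of slope 1, with $P_0$ at the origin. Pair $P_1$ with a new right vector supported on $\{1\}$. These constraints say exactly that $P_i=\tau(t_i,t_i)$ for some $\tau\ne0$ and reals $t_i$ with $t_0=0$ and $t_1=1$. The vertical line through $P_i$ and the horizontal line through $P_j$ determine a point $P_{ij}=\tau(t_i,t_j)$.

Now $t_i+t_j=t_k$ holds exactly when $P_{0i}$ and $P_{jk}$ lie on a line of slope 1. Likewise, $t_it_j=t_k$ holds exactly when $P_0$, $P_{1i}$ and $P_{jk}$ lie on a non-vertical line. Adding one such line per equation completes the reduction. ∎

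Given an instance, we build the three graphs in Table 1. The graph $G_0$ has the nodes $M=\{d_1,\dots,d_m\}$, $S=\{s_1,\dots,s_m\}$ and $N=\{n_1,n_2,n_3\}$. We put $L=S\cup N$, and abbreviate the index $d_j$ to $j$.

**Table 1.** The graphs used in the reductions.

| Graph | Nodes | Directed edges | Undirected edges | Bidirected edges |
|---|---|---|---|---|
| $G_0$ | $M\cup S\cup N$ | $d_j\to n_a$ for all $j,a$; $d_j\to s_i$ for $j-1\le i\le j+1$ | $d_j-s_j$; $s_j-n_a$ for $a\in J_j$; $s_i-s_j$ for $i<j$ with $(i,j)\notin\Pi$ | none |
| $G_1$ adds to $G_0$ | $x,c$ | $x\to c$; $c\to d_j$ for all $j$ | $c-d_1$; $x-d_m$ | none |
| $G_2$ adds to $G_0$ | $c$ | $d_m\to c$ | $c-d_1$ | $c\leftrightarrow d_j$ for $j<m$ |

A model is *linear* if $r(v)=Bv$ for a matrix $B$. In an aADMG, its observed distribution is centered normal with precision matrix $P=B^\top KB$. Two linear models with the same observed distribution are *twins*. They satisfy (3) with $T=B'B^{-1}$.

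A *link* consists of twins $(B,K)$ and $(B',K')$ for $G_0$, vectors $\beta,\beta'$ supported on $M$, and a vector $h$ supported on $\{d_1,d_m\}$, such that
$$B^\top K\beta-B'^\top K'\beta'=h. \tag{5}$$
It is of *type I* if $h_m=0$ and $\beta_m\ne\beta'_m$. It is of *type II* if $h_m\neq0$ and $\beta_m=\beta'_m=0$.

**Lemma 10.** *For each of the two types, a link of that type exists if and only if the pairing instance has a solution.*

*Proof.* In a linear model for $G_0$, the blocks $B_{MM}$ and $B_{LL}$ are identity matrices, and $B_{ML}=0$. The block $K_{MM}$ is diagonal, and column $j$ of $K_{LM}$ is $a_je_{s_j}$ for some number $a_j$. Put $C=B_{LM}$ and $\Sigma=K_{LL}^{-1}$. Specifying $P$ is the same as specifying
$$P_{LL}=K_{LL},\qquad P_{LM}=K_{LM}+K_{LL}C,\qquad \Gamma=K_{MM}-K_{ML}\Sigma K_{LM},$$
where $\Gamma$ is the precision matrix of $V_M$. Note that $\Gamma_{ij}=-a_ia_j\Sigma_{s_is_j}$ for $i\ne j$.

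Twins share these three matrices. Hence column $j$ of $C'-C$ is $(a_j-a'_j)\Sigma e_{s_j}$. This column is supported on the children of $d_j$, so
$$a_j\neq a'_j\quad\Longrightarrow\quad\Sigma_{s_is_j}=0\ \text{ whenever }|i-j|>1. \tag{6}$$
The $L$-part of $B^\top K\beta$ is $K_{LM}\beta$, and its $M$-part is $\Gamma\beta+P_{ML}\Sigma K_{LM}\beta$. For twins, (5) is therefore equivalent to
$$a_j\beta_j=a'_j\beta'_j\ \text{ for all }j,\qquad\Gamma(\beta-\beta')=h. \tag{7}$$

Suppose first that a link of either type exists, and let $\omega=\beta-\beta'$. Then $\omega\neq0$, and $\omega_jh_j=0$ for all $j\ne1$. Join distinct indices $i$ and $j$ when $\Gamma_{ij}\neq0$. For any connected component $F$ of the graph induced on the support of $\omega$,
$$0<\omega_F^\top\Gamma_{FF}\,\omega_F=\sum_{j\in F}\omega_jh_j,$$
so $1\in F$. The index $m$ lies in that support for type I. For type II it is adjacent to the support, because $(\Gamma\omega)_m\ne0$. In both cases there is a path from 1 to $m$ with $\omega_j\neq0$ at every node $j\neq m$.

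At such a node, $a_j\neq0$ because the node has an incident edge. Then $a_j\ne a'_j$ by (7), and the next node on the path is $j\pm1$ by (6). So the path is $1,2,\dots,m$, and (6) applies to every $j<m$. It follows that $\Sigma_{SS}$ is a path matrix.

Since $K_{NN}$ is diagonal, the vector $z_j=K_{NN}^{-1/2}K_{Ns_j}$ is supported on $J_j$. Moreover, $(\Sigma_{SS})^{-1}=K_{SS}-K_{SN}K_{NN}^{-1}K_{NS}$. For $(i,j)\in\Pi$ we have $K_{s_is_j}=0$, so (1) gives $\mu_i\nu_j=-z_i\cdot z_j$. The left vectors $-z_i/\mu_i$ and the right vectors $z_j/\nu_j$ solve the instance.

Conversely, let $y_1,\dots,y_m$ be a solution. Let $Z$ have the columns $-iy_i$ for $i\le l$ and $y_j$ for $j>l$. Let $\Theta_{ij}=\min(i,j)$. This is the covariance matrix of a random walk, so $\Theta^{-1}$ is a path matrix. Put
$$K_{LL}=K'_{LL}=\begin{pmatrix}\Theta+Z^\top Z&Z^\top\\ Z&I\end{pmatrix}.$$
This matrix is positive definite, has the zeros required by $G_0$, and gives $\Sigma_{SS}=\Theta^{-1}$. Take $a_j=1$, $a'_j=-1$, $C=0$ and $C'=2\Sigma K_{LM}$. Since $\Sigma_{SS}$ is tridiagonal, $C'$ respects the directed edges. Let $K_{MM}=K'_{MM}$ be a large multiple of the identity. The two models are then twins, and $\Gamma$ is a path matrix.

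For any $h$, the choice $\beta=-\beta'=\frac12\Gamma^{-1}h$ satisfies (7). By (1), $(\Gamma^{-1})_{m1}\ne0$. So $h=e_1$ gives a link of type I, and
$$h=e_m-\frac{(\Gamma^{-1})_{mm}}{(\Gamma^{-1})_{m1}}\,e_1$$
gives one of type II. ∎

### 5.2 Dropping Regularity

The next theorem concerns exactly the query in the theorem of Peña and Bendtsen.

**Theorem 11.** *Given an aADMG and a node $x$, it is $\forall\mathbb R$-complete to decide whether $p(V\setminus x\mid\widehat x)$ is identifiable among all models (2). The answer does not change if only linear models are allowed.*

*Proof.* Let two models satisfy (3). Define $Be_i=r(e_i)-r(0)$ and $B'e_i=r'(e_i)-r'(0)$. These matrices have unit diagonal, respect the directed edges, and satisfy $B'=TB$. With the original error laws, they define twins with the same $T$. By Lemma 2, non-identifiability in either class thus means that some twins have $T_{V\setminus x,x}\neq0$. This is an existential sentence of polynomial size, with positive definiteness expressed by Cholesky factors. So the problem is in $\forall\mathbb R$.

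For hardness, consider first any node $z$ without parents in an aADMG, and let $D$ be the set of remaining nodes. Write
$$B=\begin{pmatrix}1&0\\ b&B_D\end{pmatrix},\qquad K=\begin{pmatrix}\kappa&k^\top\\ k&K_D\end{pmatrix},$$
where $b$ is supported on $Ch(z)$ and $k$ on $Ne(z)$. Then
$$P_{DD}=B_D^\top K_DB_D,\qquad P_{Dz}=B_D^\top(k+K_Db),\qquad P_{zz}=\kappa+2b^\top k+b^\top K_Db.$$
So twins restrict to twins on $D$, and they satisfy
$$B_D^\top(k+K_Db)=B_D'^\top(k'+K'_Db'). \tag{8}$$
Conversely, twins on $D$ and vectors satisfying (8) extend to twins on the whole graph, by choosing a large common value of $P_{zz}$.

Moreover, $T_{Dz}=b'-B'_DB_D^{-1}b$, and the left side of (8) equals $B_D^\top k+P_{DD}B_D^{-1}b$. Hence, for twins,
$$T_{Dz}=0\iff B_D^\top k=B_D'^\top k'. \tag{9}$$

We apply this twice to obtain $G_1$ from $G_0$. To add $c$, write $b=\beta$ and $k=\alpha e_1$. Then (8) is (5) with $h=(\alpha'-\alpha)e_1$. To add $x$, write $b=\theta e_c$ and $k=\gamma e_m$. Then $B_D^\top k=\gamma(e_m+\beta_me_c)$, and the left side of (8) is
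$$\gamma e_m+\theta\alpha e_1+(\gamma\beta_m+\theta K_{cc}+\theta\alpha\beta_1)e_c .$$
In particular, $\gamma=\gamma'$. By (9), twins for $G_1$ disagree on the effect exactly when $\gamma(\beta_m-\beta'_m)\neq0$. In that case they provide a link of type I.

Conversely, given a link of type I, add $c$ with $\alpha=0$ and $\alpha'=h_1$. Then add $x$ with
$$\gamma=\gamma'=1,\qquad\theta=(\beta'_m-\beta_m)/K_{cc},\qquad\theta'=0.$$
Equation (8) holds at both steps, and the resulting twins disagree on the effect. By Lemma 10, the effect is thus identifiable exactly when the pairing instance has no solution. Lemma 9 completes the proof. ∎

### 5.3 Dropping Segregation

The same encoding works for regular models if nodes may have both neighbors and spouses.

**Theorem 12.** *Given an ADMG and disjoint sets $X$ and $Y$, it is $\forall\mathbb R$-complete to decide whether $p(Y\mid\widehat X)$ is identifiable among regular models. This holds even when $X$ and $Y$ are singletons.*

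*Proof.* The existence of a substitution with $T_{AX}\neq0$ is an existential sentence of polynomial size. So membership follows from Theorem 5.

For hardness, consider the effect of $d_m$ on $c$ in $G_2$. Here $A=\{c\}$. Every substitution $T$ arises from twins, namely those with $B=I$ and $B'=T$. Conversely, in $G_2$ the tail of every directed edge has no parents. So $i\to j$ implies $i\prec j$, and for any twins the matrix $T=B'B^{-1}=I+B'-B$ is a substitution. Write the linear equation for $c$ as $V_c=\tau V_{d_m}+U_c$. By Theorem 5, the effect fails to be identifiable exactly when some twins have $\tau\neq\tau'$.

Let $D=M\cup L$. In the undirected part of $G_2$, the node $c$ is a leaf, and each $d_j$ is a leaf once $c$ is removed. So the admissible error laws are exactly those of the form
$$U_{d_j}=\rho_jU_{s_j}+\zeta_j+\sigma_j\lambda_j,\qquad U_c=\gamma(U_{d_1}-\sigma_1\lambda_1)+\zeta_c+\sum_{j<m}\eta_j\lambda_j,$$
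where the term $\sigma_m\lambda_m$ is absent. Here the precision matrix of $U_L$ respects the undirected edges within $L$. The $\zeta$'s are centered nondegenerate normal variables, the $\lambda$'s are standard normal, and all of them are independent of each other and of $U_L$.

It follows that $\Omega_{DD}$ is admissible for $G_0$, and that
$$\Omega_{Dc}=\gamma\,\Omega_{DD}e_1+\beta,\qquad\beta=\sum_{j<m}\sigma_j\eta_je_j-\gamma\sigma_1^2e_1 .$$
Every matrix admissible for $G_0$ occurs as $\Omega_{DD}$ with $\sigma_1,\dots,\sigma_{m-1}$ nonzero: split the conditional variance of $U_{d_j}$ given $U_{s_j}$ between $\zeta_j$ and $\sigma_j\lambda_j$. Then $\gamma$ is free, and varying the $\eta_j$ produces every $\beta$ supported on $M\setminus\{d_m\}$. Varying $\operatorname{Var}(\zeta_c)$ gives $\operatorname{Var}(V_c\mid V_D)$ any sufficiently large value.

Now write $K=\Omega_{DD}^{-1}$, and let $B$ denote the coefficient matrix on $D$. Then
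$$E[V_c\mid v_D]=(\tau e_m+\gamma e_1+B^\top K\beta)^\top v_D .$$
So two linear models for $G_2$ are twins exactly when they are twins on $G_0$, their conditional variances of $V_c$ agree, and (5) holds with
$$h=(\gamma'-\gamma)e_1+(\tau'-\tau)e_m .$$
The conditional variances can always be matched. Hence twins with $\tau\ne\tau'$ exist exactly when a link of type II does. Lemmas 9 and 10 complete the proof. ∎

## 6. Conclusions

For regular distributions with additive normal errors, arbitrary causal effects in aADMGs and segregated ADMGs are decided by a cubic-time path criterion and given by an explicit formula. For unrestricted ADMGs, or without regularity, we have shown that identification is $\forall\mathbb R$-complete. This answers both extension questions of Peña and Bendtsen for the models (2): the criterion extends to arbitrary effects under these two hypotheses, and no efficient criterion omits either of them unless $\mathrm P=\mathrm{NP}$.

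Three questions are not settled here. Corollary 7 does not allow conditioning on descendants of the intervention. Our confounders enter the equations linearly. Finally, apart from Theorem 8, the results use normality, and we do not know a counterpart of Theorem 6 for arbitrary additive errors.
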